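# Universality of the Tracy–Widom Critical Behaviour of the Mean Number of Minima in a Class of Anisotropic Gaussian Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fyodorov and Nadal found that the mean number of minima of an isotropic Gaussian landscape in a round parabolic well has a Tracy–Widom scaling form near the glass transition. We prove that this form is universal for stationary Gaussian landscapes in a quadratic well whose covariance is a mixture of anisotropic Gaussian kernels, under a boundedness and an irreducibility condition. The class contains anisotropic wells with stiffnesses bounded above and below, and elastic manifolds on any fixed finite connected graph. All details of the model enter through one explicit scaling variable $\delta$. In dimension $N$ and for $|\delta|\le N^{1/25}$, the mean number of minima equals that of the isotropic model up to a relative error $O((1+|\delta|)^{7/2}N^{-1/6}\ln^3N)$. Exactly at the threshold it tends to $2$.

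---

The number $\mathcal N_m$ of local minima of a random function of many variables is a basic quantity in the study of glasses, pinned elastic media and non-convex optimization. The Kac–Rice formula expresses its mean through the determinant of a random Hessian. For rotationally invariant Gaussian models this Hessian is a shifted matrix from the Gaussian Orthogonal Ensemble (GOE), and exact calculations are possible [1–3]. The standard example is
$$\mathcal H(x)=\frac\mu2|x|^2+V(x),\qquad \mathbb E\,V(x)V(y)=Nf\Big(\frac{|x-y|^2}{2N}\Big),\qquad x\in\mathbb R^N. \tag{1}$$
Its mean number of minima is exponentially large for $\mu<\mu_c=\sqrt{f''(0)}$.

Fyodorov and Nadal [4] expressed this mean through the largest GOE eigenvalue. For $\mu/\mu_c=1+\delta N^{-1/3}$ their formula has the limit
$$\mathcal N(\delta)=2e^{-\delta^3/3}\int_{-\infty}^{\infty}e^{\delta x}\,d\mathcal F_1(x), \tag{2}$$
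where $\mathcal F_1$ is the Tracy–Widom distribution [5]. (The July 2012 preprint of [4] replaces the integral by its saddle-point approximation. At fixed $\delta$ the full integral must be kept, as in [6].) Grela and Khoruzhenko [6] extended the calculation to saddles of fixed index. Closely related scaling forms occur in spherical spin glasses, which suggested that the crossover is universal [7, 8]. All these calculations rest on exact GOE identities.

Much less is known without rotational invariance. Fyodorov and Le Doussal [9] computed the exponential growth rate of $\mathbb E\mathcal N_m$ for the elastic manifold. Ben Arous, Bourgade and McKenna [10] proved their formulas, treated anisotropic wells, and showed that the rate vanishes cubically at the threshold. These results determine $\mathbb E\mathcal N_m$ up to a factor $e^{o(N)}$, so they do not resolve the critical region. Edge universality is known for deformed and correlated random matrices [11, 12]. It concerns the unweighted law of the matrix, whereas the Kac–Rice average carries an exponentially large determinant that must be controlled up to a factor $1+o(1)$.

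This Letter proves (2) for a class containing both models of [10]. Let
$$\mathcal H(x)=\tfrac12x^TDx+V(x),\qquad \mathbb E\,V(x)V(y)=N\int e^{-(x-y)^TA(x-y)/2N}\,\nu_0(dA). \tag{3}$$
Here $D\succ0$, the field $V$ is centred and Gaussian, and $\nu_0$ is a finite measure on positive semidefinite $N\times N$ matrices with $\int\|A\|^4d\nu_0<\infty$. By Schoenberg's theorem [13], the correlators $f$ in (1) that are valid in every dimension correspond to measures $\nu_0$ on multiples of $I$.

Let $\nu$ be the image of $\nu_0$ under $A\mapsto D^{-1/2}AD^{-1/2}$. Write $\tau=N^{-1}\operatorname{tr}$ and define
$$\mathcal S[B]=\int\tau(AB)\,A\,\nu(dA). \tag{4}$$
We assume that, for a constant $K\ge1$ and an integer $r\geq1$,
$$\int\|A\|^2\nu(dA)\le K,\qquad \mathcal S^r[B]\succeq K^{-1}\tau(B)I\quad\text{for all }B\succeq0. \tag{5}$$
The operator $\mathcal S$ is self-adjoint and nonnegative on symmetric matrices with scalar product $\tau(BB')$. By Lemma 1 below its top eigenvalue $\lambda$ is simple, with an eigenvector $p\succ0$ which we normalize by $\tau(p^2)=1$. The scaling variable is
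$$\delta=N^{1/3}\,\frac{1-\lambda}{2\,\tau(p^3)^{2/3}}. \tag{6}$$
For (1) we have $\lambda=\mu_c^2/\mu^2$ and $p=I$. Let $M_N(\delta)$ be the mean number of minima of (1) when $\mu_c^2/\mu^2=1-2\delta N^{-1/3}$.

**Theorem.** *There are $C$ and $N_0$, depending only on $K$ and $r$, such that every landscape (3) satisfying (5), with $N\ge N_0$ and $|\delta|\le N^{1/25}$, obeys*
$$\Big|\ln\frac{\mathbb E\mathcal N_m}{M_N(\delta)}\Big|\le C(1+|\delta|)^{7/2}N^{-1/6}\ln^3N. \tag{7}$$
*Consider any sequence of landscapes satisfying (5) with fixed $K,r$, for which $N\to\infty$ and $\delta\to\delta_\infty\in[-\infty,\infty]$. Then $\mathbb E\mathcal N_m\to\mathcal N(\delta_\infty)$, where $\mathcal N(-\infty)=\infty$ and $\mathcal N(\infty)=1$. If $\delta_\infty=\infty$, the minimum is unique with probability tending to one.*

The right side of (7) tends to zero uniformly over the stated range. That range extends into the glassy phase far enough for the mean to exceed every power of $N$. The second condition in (5) cannot be dropped: for two uncoupled copies of (1) at $\mu=\mu_c$ the mean tends to $4$, while $\mathcal N(0)=2$.

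As a first example, take $V$ as in (1) with fixed $f''(0)>0$, and let the spectrum of $D$ lie in a fixed compact subset of $(0,\infty)$. Then $\mathcal S[B]=f''(0)\tau(D^{-1}B)D^{-1}$ and (5) holds with $r=1$. With $m_k=\tau(D^{-k})$,
$$\delta=N^{1/3}\,\frac{m_2\,(1-f''(0)m_2)}{2\,m_3^{2/3}}. \tag{8}$$

The second example is the elastic manifold on a fixed connected graph with $L$ sites. Here $N=nL$ and $D=J\otimes I_n$, where $J$ is a weighted graph Laplacian plus a diagonal matrix of positive masses. The couplings and masses stay in a compact subset of $(0,\infty)$. Site $a$ carries an independent isotropic field on $\mathbb R^n$ with a fixed correlator $f_a$, $f_a''(0)>0$. If $\Pi_a$ projects on site $a$ and $P_a=D^{-1/2}\Pi_aD^{-1/2}$, then
$$\mathcal S[B]=L\sum_af_a''(0)\,\tau(P_aB)P_a,\qquad L\,\tau(P_aP_b)=(J^{-1})_{ab}^2>0,\qquad\sum_aP_a=D^{-1}.$$
So (5) holds with $r=2$. For a homogeneous periodic lattice $p\propto D^{-1}$, and (8) holds again. In that case $\delta=0$ is the Larkin mass, and the exponent $|\delta|^3/3$ in (2) reproduces the cubic coefficient in [10, Theorem 2.4].

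The proof deforms the covariance into the isotropic one at fixed $\delta$. Interpolating while holding the edge scale fixed is an idea from edge universality [11], but we use no theorem of that theory. The Kac–Rice average changes only through matrices with a zero eigenvalue. We compute the moments of their null vector accurately enough to see that the change cancels.

Throughout, $N$ is large and $C,c>0$ depend only on $K,r$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. A *bounded* matrix is a deterministic one with $\|B\|\le C$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$, and an event is negligible if its probability is.

**Lemma 1.** *Under (5), $\lambda$ is simple, $c\le\lambda\le C$ and $cI\preceq p\preceq CI$. On $p^\perp$ the operator $(\lambda-\mathcal S)^{-1}$ is bounded by $C$ with respect to $\|\cdot\|$. The same holds for $\mathcal R=(1-\mathcal S)^{-1}$ if $|1-\lambda|\le c$.*

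*Proof.* Since $|\tau(AB)|\le\tau(A|B|)$, a top eigenvector $p\succeq0$ exists. By (5), $K^{-1/r}\le\lambda\le K$ and
$$K^{-1}\lambda^{-r}\tau(p)I\preceq p\preceq K\lambda^{-1}\tau(p)I.$$
Together with $\tau(p^2)=1$ this bounds $p$ from both sides. For small $c$ the map $B\mapsto\lambda^{-r}\mathcal S^r[B]-c\,\tau(pB)p$ preserves positivity and sends $p$ to $(1-c)p$. Hence $B\perp p$ and $\pm B\preceq p$ imply $\pm\lambda^{-r}\mathcal S^r[B]\preceq(1-c)p$. Iteration gives $\|\mathcal S^k[B]\|\le C(1-c')^k\lambda^k\|B\|$ on $p^\perp$, and the remaining claims follow. ∎

We extend $\mathcal R$ by $\mathcal R[p]=0$.

A linear change of variables makes $D=I$. The field is $C^3$, and by (5) its gradient is nondegenerate. Thus the stationary points are almost surely nondegenerate and the Kac–Rice formula applies [14, Chapter 6]. By stationarity the gradient and Hessian of $V$ at a point are independent, and the density of $\nabla V(x)$ at $-x$ integrates to one. Therefore
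$$\mathbb E\mathcal N_m=\mathcal M(\nu):=\mathbb E\det\nolimits_+(I+Y),\qquad \det\nolimits_+X:=\mathbf 1_{X\succ0}\det X, \tag{9}$$
where $Y$ is a centred symmetric Gaussian matrix with
$$\mathbb E\,Y_{ij}Y_{kl}=\frac1N\int(A_{ij}A_{kl}+A_{ik}A_{jl}+A_{il}A_{jk})\,\nu(dA). \tag{10}$$
Replacing $\nu$ by the image of $\|A\|^2\nu$ under $A\mapsto A/\|A\|$ changes neither (4) nor (10). So we assume from now on that $\|A\|\le1$ and that $\nu$ has mass at most $K$.

The tensor (10) is symmetric in all four indices. For any real matrix $B$ this gives
$$\mathcal C[B]:=\mathbb E\,YBY=\mathbb E\,Y\operatorname{tr}(YB)=\mathcal S[B]+\frac1N\int A(B+B^T)A\,\nu(dA). \tag{11}$$
In particular $\|\mathcal C[B]\|\le C\|B\|_1/N$.

**Lemma 2.** *For symmetric $B$, the average $\mathbb E\det_+(B+\sqrt\theta\,Y)$ is nondecreasing in $\theta\ge0$. In particular $\mathbb E\det_+(B+Y)\ge\det_+B$, and $\mathcal M(\theta\nu)$ is nondecreasing in $\theta$.*

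*Proof.* Along a line $B+tkk^T$, the function $\det_+$ is either zero or the positive part of an affine function. It is therefore convex along such lines, a property going back to Šverák [15]. The tensor (10) is a positive mixture of tensors $k^{\otimes4}$, with $k$ Gaussian of covariance $A$. For a mollification of $\det_+$, Gaussian interpolation thus writes the $\theta$-derivative as an average of nonnegative second derivatives in directions $kk^T$. Now remove the mollification. ∎

The only input about GOE eigenvalues is the following consequence of [4].

**Lemma 3.** *$M_N\to\mathcal N$ locally uniformly. For $|\delta|\le2N^{1/25}$,*
$$\ln M_N(\delta)\le C(1+|\delta|)^3,\qquad|\partial_\delta\ln M_N(\delta)|\le C(1+|\delta|)^2. \tag{12}$$

*Proof.* Let $e_{\max}$ be the largest eigenvalue of an $(N+1)\times(N+1)$ symmetric matrix $H$ with density proportional to $e^{-\operatorname{tr}H^2/2}$. Put $\chi=\sqrt2N^{1/6}(e_{\max}-\sqrt{2N})$ and $1+\xi=(1-2\delta N^{-1/3})^{-1/2}$. After completing the square, the exact formula of [4] (also [6, Eq. (18)]) reads
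$$M_N(\delta)=a_N\,e^{N[\xi-\xi^2/2-\ln(1+\xi)]}\;\mathbb E\,e^{N^{1/3}\xi\chi-N^{-1/3}\chi^2/4},$$
where $a_N=\sqrt{2/\pi}\,(2e/N)^{N/2}\,\Gamma(\frac{N+1}2)\to2$.

The variable $\chi$ converges in law to $\mathcal F_1$ [5]. Moreover $\mathbb P(|\chi|>x)\le Ce^{-cx^{3/2}}$. This is [16, Theorem 1] for $x\le N^{2/3}$, and follows from Gaussian concentration for larger $x$. Convergence to (2) follows. The logarithm of the last expectation is convex in $N^{1/3}\xi$ and is $O((1+N^{1/3}|\xi|)^3)$, by the tail bound and Jensen's inequality. Convexity then bounds its derivative, which gives (12). ∎

We now set up the deformation. Fix $\nu$ with $|\delta|\le N^{1/25}$ and put
$$\ell=2+|\delta|,\qquad\omega=\ell^{3/2}N^{-1/2}\ln N,\qquad\kappa=\omega\ln N.$$
Let $\nu_I$ be the unit mass at $I$. For $0\le s\le1$ define
$$\nu_{s,d}=\theta(s,d)\,[(1-s)\nu+s\nu_I],$$
where the scalar $\theta$ is chosen so that the scaling variable (6) equals $d$. Thus $\nu_{0,\delta}=\nu$ and $\mathcal M(\nu_{1,d})=M_N(d)$.

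For $|d|\le\ell$ these measures satisfy (5) uniformly, with a larger $K$. By Lemma 1 and first-order perturbation theory, $c\le\theta\le C$ and the signed measure $\partial_s\nu_{s,d}$ has total variation at most $C$. From here on $Y,\mathcal S,\mathcal C,\mathcal R,\lambda,p$ refer to $\nu_{s,d}$, and $\int_A$ denotes integration over $A$ against $\nu_{s,d}$. Note that
$$|1-\lambda|\le C\ell N^{-1/3}\le C\sqrt\kappa,\qquad N\kappa^2\ge1.$$

It is convenient to average over an auxiliary stiffness $\mu$. Define
$$e^{\Lambda(s,d)}=\int_{\mathbb R}\varrho(\mu)\,\mathbb E\det\nolimits_+(\mu+Y)\,d\mu,\qquad\varrho(\mu)=\sqrt{N/\pi}\;e^{-N(\mu^2-1)/2}. \tag{13}$$
Since $\det_+$ is log-concave, Prékopa's theorem on marginals [17] shows that $h(\mu)=\ln\mathbb E\det_+(\mu+Y)$ is concave. By Lemma 2, $h(\mu)\ge N\ln\mu$ for $\mu>0$. At $s=1$ we also have $h(1)\le C\ell^3$ by (12). Evaluating the tangent line at $\mu=1\pm\ell^{3/2}N^{-1/2}$ gives $|h'(1)-N|\le C\sqrt{N\ell^3}$. Bounding $h$ by this tangent line in (13), we find a constant $C_0$ with
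$$\Lambda(1,d)\le C_0\ell^3-1\qquad(|d|\le\ell). \tag{14}$$
Call $(s,d)$ *admissible* if $|d|\le\ell$ and $\Lambda(s,d)\le C_0\ell^3$. The theorem will follow from a differential inequality.

**Proposition.** *For $s>0$ and $|d|\le\ell$ we have $\partial_d\Lambda\le0$. At admissible points with $s>0$,*
$$|\partial_s\Lambda|\le C_1\,\epsilon\,N^{1/3}|\partial_d\Lambda|+C_1/N,\qquad\epsilon=\min(1,\kappa/s). \tag{15}$$

We prove it through Lemmas 4–7, in all of which $(s,d)$ is admissible. Let $Q$ be the probability measure on $(\mu,Y)$ obtained by normalizing the integrand of (13). Under $Q$ write
$$X=\mu+Y\succ0,\qquad G=X^{-1},\qquad R=(X+\kappa)^{-1},\qquad\Delta=G-R.$$

In standard Gaussian coordinates $g$ for $(\mu,Y)$, the measure $Q$ has a log-concave density with respect to the Gaussian measure. The Prékopa–Leindler inequality then gives, for every event $\mathcal A$ [18, Section 2.2],
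$$Q(\operatorname{dist}(g,\mathcal A)>t)\le e^{-t^2/4}/Q(\mathcal A). \tag{16}$$
By (10), $\mu$ and $X$ are $CN^{-1/2}$-Lipschitz functions of $g$, the latter in operator norm. Integration by parts in $\mu$ gives
$$\mathbb E_Q[\tau(G)F]=\mathbb E_Q[\mu F-N^{-1}\partial_\mu F]. \tag{17}$$

**Lemma 4.** *For bounded $B$ we have $|\mathbb E_Q\tau(B(G-I))|\le C\ell^{3/2}N^{-1/2}$. For $t\ge1$ we have $Q(|\mu-1|>t\omega)\le Ce^{-ct^2\ln^2N}$. With $\eta_0=CN^{1/3}\omega$,*
$$\ln\mathcal M(\nu_{s,d+\eta_0})-CN\omega^3\le\Lambda(s,d)\le\ln\mathcal M(\nu_{s,d-\eta_0})+CN\omega^3. \tag{18}$$

*Proof.* For symmetric $B$ let $\Lambda_B$ be defined by (13) with $Y+B$ in place of $Y$. It is concave in $B$, with gradient $\mathbb E_QG$ at $B=0$. Restrict the integral to $|\mu-1|\le N^{-1/2}$, and use Lemma 2 and $\ln(1+x)\ge x-x^2$. For $\|B\|\le1/4$ this gives $\Lambda_B\ge\operatorname{tr}B-2\operatorname{tr}B^2-C$. Hence
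$$\mathbb E_Q\operatorname{tr}BG\ge\Lambda_B-\Lambda\ge\operatorname{tr}B-2\operatorname{tr}B^2-C\ell^3.$$
Applying this to $\pm\ell^{3/2}N^{-1/2}(B+B^T)$ proves the first claim. The second follows from (17) with $F=1$ and from (16).

For $\mu>0$ we have $\mathbb E\det_+(\mu+Y)=\mu^N\mathcal M(\mu^{-2}\nu_{s,d})$. Also
$$\int_{|\mu-1|\le\omega}\varrho(\mu)\mu^Nd\mu=1+O(N\omega^3),$$
and the other values of $\mu$ carry negligible $Q$-mass. For $|\mu-1|\le\omega$, multiplying the measure by $\mu^{-2}$ shifts $d$ by at most $\eta_0$. Lemma 2 now gives (18). ∎

**Lemma 5.** *For each bounded $B$, $|\tau(B(R-I))|\le C\sqrt\kappa$ outside a $Q$-negligible event.*

*Proof.* A bar denotes the $Q$-mean. Let $a=\tau(\bar\Delta)$, so that $0<a\le2$ by Lemma 4.

We first bound fluctuations in terms of $a$. Since $R^2\preceq\Delta/\kappa$, the event $\tau(R^2)\le4a/\kappa$ has probability at least $3/4$. Intersect it with the event that $\tau(BR)$ is at least, or at most, its median. By (16), outside a negligible event $X$ lies within $\omega$ of some $X'$ in either intersection. The resolvent identity and $\omega\le\kappa$ give
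$$|\tau(B(R-R'))|\le C\omega\,\tau(R'^2)\le Ca/\ln N.$$
As $\|R\|\le1/\kappa$, it follows that outside a negligible event
$$|\tau(B(R-\bar R))|\le a_0:=Ca/\ln N+N^{-1}. \tag{19}$$
Apply (17) to $F=(|\tau(B(R-\bar R))|-a_0)_+$. Both $F$ and $\partial_\mu F$ are polynomially bounded in $N$ and vanish outside a negligible event. Therefore
$$\mathbb E_Q\big[\tau(\Delta)\,|\tau(B(R-\bar R))|\big]\le aa_0+N^{-1}. \tag{20}$$

Next we bound $a$. Gaussian integration by parts in $(X+\kappa)R=I$, together with (11), gives
$$\mathbb E_Q\big[(\mu+\kappa)R+\mathcal C[\Delta]R\big]=I.$$
Multiply by $B$ and apply $\tau$. We have $\tau(B\mathcal C[\Delta]R)=\int_A\tau(A\Delta)\tau(BAR)+O(\tau(\Delta)/N\kappa)$. With $\Sigma=\mathcal S[\bar\Delta]$, Lemma 4, (19) and (20) yield
$$\tau(B(I+\Sigma)\bar R)=\tau(B)+O(\kappa+a^2/\ln N).$$
Here $0\preceq\Sigma\preceq CI$, so we may take $B=p(I+\Sigma)^{-1}$. Using $\tau(p\bar G)=\tau(p)+O(\kappa)$ and $\tau(p\Sigma)=\lambda\tau(p\bar\Delta)$, we obtain
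$$\tau\big(p\Sigma^2(I+\Sigma)^{-1}\big)=(\lambda-1)\tau(p\bar\Delta)+O(\kappa+a^2/\ln N).$$
The left side is at least $c\,\tau(\Sigma^2)\ge c\,\tau(p\Sigma)^2\ge c'a^2$. Since $|\lambda-1|\le C\sqrt\kappa$, we get $a\le C\sqrt\kappa$. Lemma 4 and (19) finish the proof. ∎

We now pass to singular matrices. Let $s>0$, so that $Y$ has a nondegenerate Gaussian density, and let $e_1<\dots<e_N$ be its eigenvalues. From here on we set
$$\mu=-e_1,\qquad X=\mu+Y,\qquad x_j=e_j-e_1\quad(j\ge2).$$
Let $v$ be a unit null vector of $X$, and write $q_B=v^TBv$. The matrices $G,R,\Delta$ are defined as before on $v^\perp$ and vanish on $v$. Put
$$w=\varrho(\mu)\prod_{j\ge2}x_j,\qquad Z=\mathbb Ew,\qquad\langle F\rangle=Z^{-1}\mathbb E[wF].$$

The function $Y\mapsto\int_{-e_1}^\infty\varrho(m)\det(m+Y)\,dm$ has expectation $e^\Lambda$ and a locally Lipschitz gradient. Its second derivative is the integral of that of the determinant, plus the boundary term $w\,v^{\otimes4}$. The determinant is affine in the directions $kk^T$, so its second derivative is annihilated by tensors of the form (10). Gaussian interpolation therefore gives
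$$\partial\Lambda=\frac{3Z}{2Ne^\Lambda}\int\langle q_A^2\rangle\,\partial\nu_{s,d}(dA),\qquad\partial\in\{\partial_s,\partial_d\}. \tag{21}$$

For every unit vector $v$, nonnegativity of $\mathcal S$ gives
$$\int_Aq_A^2\ge\lambda q_p^2\ge c. \tag{22}$$
Since $\partial_d\nu_{s,d}=-2N^{-1/3}\lambda^{-1}\tau(p^3)^{2/3}\nu_{s,d}$, we obtain
$$\partial_d\Lambda\le-cN^{-4/3}Ze^{-\Lambda},\qquad|\partial_s\Lambda|\le CN^{-1}Ze^{-\Lambda}.$$
This proves the Proposition when $s\le\kappa$ or $Z\le e^\Lambda$. So assume $s>\kappa$ and $Z>e^\Lambda$. It remains to prove
$$\int\langle q_A^2\rangle\,\partial_s\nu_{s,d}(dA)=O(\epsilon),\qquad\epsilon=\kappa/s. \tag{23}$$

Our estimates transfer from $Q$ to $\langle\cdot\rangle$. For $0\le t\le N^{-2}(1+|\mu|)^{-1}$ we have $\varrho(\mu+t)\det_+(X+t)\ge tw/2$. Write $\mu'$ for the stiffness under $Q$. Integrating over $t$ gives, for any $F(Y)\ge0$,
$$\langle F\rangle\le4N^4\,\mathbb E_Q\big[(2+|\mu'|)^2F\,\mathbf 1_{\mu'-\mu\le N^{-2}}\big].$$
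Shifting the stiffness by $N^{-2}$ and deleting the $v$-component of $R$ changes $\tau(BR)$ by $O(1/N\kappa)$. Lemmas 4 and 5 thus imply that, for each bounded $B$, outside an event negligible for $\langle\cdot\rangle$,
$$|\mu-1|\le2\omega,\qquad|\tau(B(R-I))|\le C\sqrt\kappa. \tag{24}$$
Every fixed moment of $\mu$ is polynomially bounded in $N$, so (24) also holds in mean square, up to constants.

Below, $\tilde Y$ is an independent copy of $Y$, $\tilde{\mathbb E}$ is its expectation, and $\partial$ is the derivative in the direction $\tilde Y$. We shall integrate by parts functions that are locally bounded and smooth off the set $\{x_2=0\}$. This set has codimension two, so almost every line in a given direction misses it. The derivatives are bounded by $1+x_2^{-1}$ times a polynomial in $\|Y\|$, which is integrable because of the Vandermonde factor. This justifies the integrations by parts, and also shows that $\langle x_2^{-2}\rangle<\infty$.

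The next lemma controls the eigenvalues below the scale $\kappa$.

**Lemma 6.** $\langle(\operatorname{tr}\Delta)^2\rangle\le CN^2\epsilon$.

*Proof.* Let $\Delta_j=\kappa/(x_j(x_j+\kappa))$ and put
$$T=\operatorname{tr}\Delta,\qquad T'=T-\Delta_2,\qquad y=1/x_2,\qquad\Omega=N\sqrt\kappa,$$
$$\Omega_*=\Omega+|N\mu-\operatorname{tr}R|+(\operatorname{tr}R^2)^{1/2}+N|\mu^2-1|^{1/2}.$$
Note that $\Omega\ge1/\kappa$ and $\Omega^2\ge N/\kappa$. By (24) and $R^2\preceq R/\kappa$, we have $\Omega_*\le C\Omega$ outside a negligible event and in mean square.

In the eigenbasis of $Y$, the symmetry of (10) gives
$$c_{ij}:=\tilde{\mathbb E}\,\tilde Y_{ii}\tilde Y_{jj}=\tilde{\mathbb E}\,\tilde Y_{ij}^2=\frac1N\int_A(A_{ii}A_{jj}+2A_{ij}^2).$$
Thus $cs\le Nc_{ij}\le C$, and $Nc_{ii}\ge c$ by (22).

Consider $\Psi=\varrho(\mu)\prod_{j\ge2}\phi(x_j)$. Write $\psi=\phi'/\phi$, $\psi_j=\psi(x_j)$ and $\zeta=N\mu-\sum_j\psi_j$. Second-order perturbation theory gives
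$$\partial^2\Psi=\sum_{i,j}\Psi_{ij}\tilde Y_{ii}\tilde Y_{jj}+\sum_{i\ne j}\frac{\Psi_i-\Psi_j}{e_i-e_j}\tilde Y_{ij}^2,$$
where subscripts on $\Psi$ denote derivatives in the $e_i$. Hence $\tilde{\mathbb E}\,\partial^2\Psi=\Gamma\Psi$ with
$$\begin{aligned}\Gamma={}&c_{11}\Big(\zeta^2-N+\sum_j\psi_j'\Big)+2\sum_jc_{1j}\Big(\zeta\big(\psi_j-x_j^{-1}\big)+\frac{\psi_j}{x_j}-\psi_j'\Big)\\&+\sum_{i,j}c_{ij}\Big(\psi_i\psi_j+\frac{\psi_i-\psi_j}{x_i-x_j}\Big).\end{aligned} \tag{25}$$
These sums run over indices $\ge2$, and the last quotient means $\psi_i'$ when $i=j$. The Gaussian identity $\mathbb E\tilde{\mathbb E}\,\partial^2\Psi=\mathbb E\operatorname{tr}(Y\nabla\Psi)$ becomes
$$\mathbb E[\Psi\Gamma]=\mathbb E\Big[\Psi\Big(\sum_jx_j\psi_j-N\mu^2\Big)\Big]. \tag{26}$$
We use it for two choices of $\phi$.

First take $\phi(x)=x$, so that $\Psi=w$. Then
$$\Gamma=c_{11}(\zeta^2-N-\operatorname{tr}G^2)+4\sum_jc_{1j}x_j^{-2}.$$
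We have $|\zeta+T|\le\Omega_*$ and $\operatorname{tr}G^2\le\Delta_2T+2\Omega T+\Omega_*^2$. Therefore
$$N\Gamma\ge c(TT'+sy^2)-C\Omega_*(\Omega_*+T).$$
Since $N|N-1-N\mu^2|\le2\Omega_*^2$ and $T^2\le2y^2+2TT'$, identity (26) gives
$$\langle TT'+sT^2\rangle\le C\langle\Omega_*^2+\Omega_*T\rangle.$$
By Cauchy–Schwarz, $\langle T^2\rangle\le C\Omega^2/s^2$, which is polynomial in $N$. So the exceptional event for $\Omega_*$ contributes negligibly, and
$$\langle TT'+sT^2\rangle\le C_2\Omega^2m,\qquad m:=1+\langle T\rangle/\Omega. \tag{27}$$
It suffices to show that $m\le C$.

For this, take $t=1/\Omega\le\kappa$ and
$$\phi(x)=\frac{x^2(x+\kappa+t)}{(x+t)(x+\kappa)}.$$
Then $\Psi=wF$, where
$$\prod_j(1+t\Delta_j/2)\le F^{-1}\le\prod_j(1+t\Delta_j). \tag{28}$$
Now $\psi=\sum_kn_kg_k$ with $g_k(x)=(x+t_k)^{-1}$, $(n_k)=(2,-1,-1,1)$ and $(t_k)=(0,t,\kappa,\kappa+t)$. The $n_k$ sum to one, and $|g_k(x_j)-g_l(x_j)|\le2\Delta_j$. Hence $\psi_j-x_j^{-1}=O(\Delta_j)$, and the last bracket in (25) equals
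$$-\tfrac12\sum_{k,l}n_kn_l\,(g_k-g_l)(x_i)\,(g_k-g_l)(x_j)=O(\Delta_i\Delta_j).$$
Put $\Xi=\Omega_*+T'$. Then
$$\psi_2=2y+O(\Omega),\quad\psi_2'=-2y^2+O(\Omega^2),\quad\zeta=-2y+O(\Xi),\quad\sum_{j\ge3}x_j^{-2}\le2\Xi^2.$$
Also $|\psi'(x)|+|\psi(x)|/x\le Cx^{-2}$. Substituting in (25),
$$N\Gamma=N(2c_{11}+4c_{12}+2c_{22})y^2+O(\Xi^2+\Xi y)\ge cy^2-C\Xi^2.$$
On the right of (26), $N|\sum_jx_j\psi_j-N\mu^2|\le2\Omega_*^2+CN\kappa\operatorname{tr}R\le C\Omega_*^2$. By (28), $F\le1$ and $FT'\le2\Omega$. With (27) and $T'^2\le TT'$ we obtain
$$\langle Fy^2\rangle\le C\langle F\Xi^2\rangle\le C\Omega(\Omega+\langle T'\rangle)\le C\Omega^2\sqrt m.$$

By (27), the event $T'>2C_2\Omega$ contributes at most $\Omega m/2$ to $\langle T\rangle$. On its complement (28) gives $F^{-1}\le C(1+y/\Omega)$, and so $T\le C\Omega+CFy^2/\Omega$. Thus $m\le m/2+C\sqrt m$, which proves $m\le C$. ∎

Write $O_2(\alpha)$ for a random number or matrix whose norm has root mean square $O(\alpha)$ under $\langle\cdot\rangle$. Let $z=\mu-\tau(G)$. By (24) and Lemma 6, $\mu-1=O_2(\epsilon)$, and for bounded $B$
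$$z,\qquad\tau(B(G-I)),\qquad N^{-1}(\operatorname{tr}G^2)^{1/2}\qquad\text{are all }O_2(\sqrt\epsilon). \tag{29}$$
The product of two such quantities has mean $O(\epsilon)$. We can now compute the moments of the null vector.

**Lemma 7.** *Let $\gamma=(1-\lambda)/\tau(p^3)$. For bounded symmetric $B$,*
$$\langle q_B^2\rangle=\langle q_B\rangle^2+O(\epsilon),\qquad\langle q_B\rangle=\langle q_p\rangle\,\tau\big(B(p+\gamma\mathcal R[p^2])\big)+O(\epsilon). \tag{30}$$

*Proof.* We have $\nabla\ln w=G+Nz\,vv^T$, $\partial v=-G\tilde Yv$, and
$$\partial G=-G\tilde YG+(v^T\tilde Yv)G^2+G^2\tilde Yvv^T+vv^T\tilde YG^2.$$
Set
$$W=N\mathcal C[vv^T]=\int_A(q_AA+2Avv^TA),$$
so that $\|W\|\le C$ and $Wv=3\int_Aq_AAv$. Multiply the identities $Xvv^T=0$ and $XG=I-vv^T$ by an even polynomial $F(v)$, and integrate by parts. By (11), the term $\mathcal C[G]$ coming from the weight cancels the one coming from $\partial v$ or $\partial G$. What remains is
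$$\langle F(\mu+zW)vv^T\rangle=\langle N^{-1}FWG-\mathcal C[\nabla F]vv^T\rangle, \tag{31}$$
$$\langle F(\mu+zW)G\rangle=\langle F(I-vv^T-E)-\mathcal C[\nabla F]G\rangle. \tag{32}$$
Here $\nabla$ is the gradient in $Y$, and $E=2\mathcal C[vv^T]G^2+\mathcal C[G^2]vv^T$ satisfies $\|E\|_1\le C\operatorname{tr}G^2/N$.

Put $\hat p=p/\tau(p)$. By Lemma 1, every bounded symmetric matrix $B_0$ can be written as
$$B_0=\tau(\hat pB_0)I+B-\mathcal S[B] \tag{33}$$
with $B$ bounded and symmetric.

*Step 1: off-diagonal terms.* Let $b(v)$ be an odd polynomial vector field which, together with its Jacobian $b'$, has norm at most $C$ on the unit sphere. We claim that for bounded symmetric $B_0$,
$$\langle v^TB_0Gb\rangle=O(N\epsilon). \tag{34}$$
Take the $(i,j)$ entry of (32) with $F=(Bv)_ib_j$ and sum over $i,j$. This gives
$$\langle v^TB(\mu+zW)Gb\rangle=\big\langle v^TB(I-vv^T-E)b+v^T\mathcal C[GB]Gb+v^TB\,\mathcal C[Gb'G]v\big\rangle.$$
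By (29), the first and third terms on the right have mean $O(N\epsilon)$. Moreover
$$\mu+zW=I+O_2(\sqrt\epsilon),\qquad\mathcal C[GB]=\mathcal S[B]+O_2(\sqrt\epsilon),\qquad G=O_2(N\sqrt\epsilon).$$
Hence $\langle v^T(B-\mathcal S[B])Gb\rangle=O(N\epsilon)$. Since $v^TG=0$, the decomposition (33) gives (34).

*Step 2: concentration.* Multiply (31) by $B$ and take the trace, with $F=1$ or $F=q_{B_0}$. In the second case
$$v^TB\,\mathcal C[\nabla F]v=-2N^{-1}v^TB_0GWBv,$$
which has mean $O(\epsilon)$ by (34). The second part of $W$ contributes $2N^{-1}F\int_Av^TAGBAv$ to the right side, and this also has mean $O(\epsilon)$ by (34). Therefore
$$\langle Fq_B\rangle=\int_A\big\langle Fq_A\,[\tau(BAG)-3z\,q_{BA}]\big\rangle+O(\epsilon). \tag{35}$$
Choose $F=q_{B-\mathcal S[B]}$. Since $\int_Aq_A\tau(BA)=q_{\mathcal S[B]}$, (29) and (35) give $\langle F^2\rangle\le C\sqrt{\epsilon\langle F^2\rangle}+C\epsilon$. By (33),
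$$q_B=\tau(\hat pB)+O_2(\sqrt\epsilon). \tag{36}$$
This proves the first claim in (30). By symmetrization, (36) also holds for nonsymmetric bounded $B$.

*Step 3: the first correction.* Use (32) with $F=q_A$, multiply by $BA$ and apply $\tau$:
$$\langle q_A\tau(BAG)\rangle=\langle q_A\rangle\tau(BA)-\langle zq_A\tau(BAWG)\rangle-\langle\tau(BA\,\mathcal C[\nabla q_A]G)\rangle+O(\epsilon).$$
Since $\nabla q_A=-GAvv^T-vv^TAG$, formula (11) gives
$$\tau(BA\,\mathcal C[\nabla q_A]G)=-\frac2N\int_{A'}(v^TA'GAv)\,\tau(BAA'G)+O(\|G\|^2/N^2).$$
Replacing $\tau(BAA'G)$ by $\tau(BAA')$ changes the mean by $O(\epsilon)$. By (34), the whole expression then has mean $O(\epsilon)$.

Next, (29), (36) and $\lambda=1+O(\sqrt\epsilon)$ give $\tau(BAWG)=\tau(BA\hat p)+O_2(\sqrt\epsilon)$. Insert these results in (35) with $F=1$, and use (36) in the terms containing $z$:
$$\langle q_{B-\mathcal S[B]}\rangle=-4\langle z\rangle\,\tau(B\hat p^2)+O(\epsilon).$$
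The choice $B=p$ eliminates $\langle z\rangle$, leaving
$$\langle q_{B-\mathcal S[B]}\rangle=\gamma\langle q_p\rangle\,\tau(Bp^2)+O(\epsilon).$$
Finally write $B=\tau(pB)p+(1-\mathcal S)\mathcal R[B]$ and use that $\mathcal R$ is self-adjoint. This gives the second claim. ∎

*Proof of the Proposition.* Let a dot denote $\partial_s$ at fixed $d$. Since $\gamma^2=O(\epsilon)$, Lemma 7 shows that the left side of (23) equals
$$\langle q_p\rangle^2\Big[\tau(p\,\dot{\mathcal S}[p])+2\gamma\,\tau\big(p^2\,\mathcal R\dot{\mathcal S}[p]\big)\Big]+O(\epsilon).$$
Differentiating $\mathcal S[p]=\lambda p$ gives $\tau(p\dot{\mathcal S}[p])=\dot\lambda$ and $\mathcal R\dot{\mathcal S}[p]=\dot p+O(|1-\lambda|)$. Up to $O(\epsilon)$, the bracket is therefore
$$\dot\lambda+\tfrac23(1-\lambda)\,\partial_s\ln\tau(p^3)=-\tau(p^3)^{2/3}\,\partial_s\frac{1-\lambda}{\tau(p^3)^{2/3}}.$$
This vanishes because $d$ is fixed, which is the reason for the definition (6). So (23) holds. ∎

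*Proof of the Theorem.* Put
$$\eta=C_1N^{1/3}\int_0^1\min(1,\kappa/s)\,ds\le C\ell^{3/2}N^{-1/6}\ln^3N=o(1).$$
Consider the curves $d(s)$ with $d'(s)=\mp C_1N^{1/3}\min(1,\kappa/s)$. By (15), at admissible points the derivative of $\Lambda$ along the curve is at least $-C_1/N$ for the upper sign, and at most $C_1/N$ for the lower sign.

Follow the curve with the upper sign backwards from $(1,\delta-2)$. While it remains admissible, $\Lambda$ increases by at most $C_1/N$. By (14) and continuity it remains admissible down to $s=0$. Since $\Lambda$ is nonincreasing in $d$, every point with $|d-\delta|\le1$ is admissible. Using both families of curves, we obtain for $|d-\delta|\le1/2$
$$\Lambda(1,d+\eta)-C_1/N\le\Lambda(0,d)\le\Lambda(1,d-\eta)+C_1/N.$$
Now apply (18) at $s=0$ and $s=1$. With $\eta_1=\eta+2\eta_0$,
$$\ln M_N(\delta+\eta_1)-CN\omega^3\le\ln\mathcal M(\nu)\le\ln M_N(\delta-\eta_1)+CN\omega^3.$$
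By (12), both bounds are within $C(\ell^2\eta_1+N\omega^3)$ of $\ln M_N(\delta)$. This proves (7). With Lemma 3 it also proves the limit for finite $\delta_\infty$.

Suppose $\delta\to\pm\infty$. For any fixed $d$, multiply $\nu$ by the scalar that makes its scaling variable equal to $d$. By Lemma 1 this scalar is bounded above and below, so (5) persists with a larger $K$. Lemma 2 then gives
$$1\le\liminf\mathcal M(\nu)\le\limsup\mathcal M(\nu)\le\mathcal N(d)\quad(\delta\to\infty),\qquad\liminf\mathcal M(\nu)\ge\mathcal N(d)\quad(\delta\to-\infty).$$
Jensen's inequality shows that $\mathcal N(d)\to\infty$ as $d\to-\infty$. The standard tail asymptotics $1-\mathcal F_1(x)\sim(4\sqrt\pi)^{-1}x^{-3/4}e^{-2x^{3/2}/3}$ and Laplace's method show that $\mathcal N(d)\to1$ as $d\to\infty$.

Finally, a continuous stationary Gaussian field grows more slowly than $|x|^2$, so $\mathcal N_m\ge1$ almost surely. Hence $\mathbb P(\mathcal N_m\ne1)\le\mathbb E\mathcal N_m-1$, which gives the last claim. ∎

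To conclude, the Tracy–Widom crossover of [4] does not depend on rotational invariance. Within the class defined by (3) and (5), a landscape affects the critical behaviour of the mean number of minima only through two numbers: $\lambda$ locates the transition, and $\tau(p^3)$ sets its width. Apart from uniqueness in the simple phase, the results concern the mean. In the glassy phase typical counts can behave differently [19]. We have not treated the distribution of $\mathcal N_m$ inside the critical region, or graphs whose size grows with the dimension.

---

[1] Y. V. Fyodorov, Phys. Rev. Lett. **92**, 240601 (2004).

[2] Y. V. Fyodorov and I. Williams, J. Stat. Phys. **129**, 1081 (2007).

[3] A. Auffinger, G. Ben Arous and J. Černý, Comm. Pure Appl. Math. **66**, 165 (2013).

[4] Y. V. Fyodorov and C. Nadal, Phys. Rev. Lett. **109**, 167203 (2012); arXiv:1207.6790.

[5] C. A. Tracy and H. Widom, Comm. Math. Phys. **177**, 727 (1996).

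[6] J. Grela and B. A. Khoruzhenko, *Glass-like transition described by toppling of stability hierarchy*, arXiv:2106.01245.

[7] Y. V. Fyodorov and P. Le Doussal, *Topology trivialization and large deviations for the minimum in the simplest random optimization*, arXiv:1304.0024.

[8] Y. V. Fyodorov, *High-dimensional random fields and random matrix theory*, arXiv:1307.2379.

[9] Y. V. Fyodorov and P. Le Doussal, *Manifolds in high dimensional random landscape: complexity of stationary points and depinning*, arXiv:1908.09217.

[10] G. Ben Arous, P. Bourgade and B. McKenna, *Landscape complexity beyond invariance and the elastic manifold*, arXiv:2105.05051.

[11] J. O. Lee and K. Schnelli, Rev. Math. Phys. **27**, 1550018 (2015).

[12] J. Alt, L. Erdős, T. Krüger and D. Schröder, *Correlated random matrices: band rigidity and edge universality*, arXiv:1804.07744.

[13] I. J. Schoenberg, Ann. of Math. **39**, 811 (1938).

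[14] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).

[15] V. Šverák, Arch. Rational Mech. Anal. **119**, 293 (1992).

[16] M. Ledoux and B. Rider, Electron. J. Probab. **15**, 1319 (2010).

[17] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

[18] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

[19] B. Lacroix-A-Chez-Toine, P. Le Doussal and V. Ros, *Typical number and stability of equilibria in large non-reciprocal complex systems*, arXiv:2611.08324.
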